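# A Short Proof of the Error Bounds for Self-guided Approximate Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate linear programs with random basis functions estimate the value function of a Markov decision process without hand-built features. Pakiman, Nadarajah, Soheili, and Lin state high-probability error bounds of order $1/\sqrt N$ for these programs when the value function has a square-integrable weighting function. We give a short, self-contained proof based on one change to the Monte Carlo construction: we keep the best subset of the sampled terms. The resulting error has a Gaussian upper tail even when the weights are unbounded. The stated bounds follow, with their constants, under a condition that holds, for example, whenever the basis function parameters range over a box or ball of volume at least one. Some condition is unavoidable. We show that the bounds are false in their printed generality, where the optimal worst-case rate is $N^{-1/4}$.

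## 1. Introduction

Markov decision processes (MDPs) with large state spaces can seldom be solved exactly. An approximate linear program (ALP; Schweitzer and Seidmann 1985, de Farias and Van Roy 2003) replaces the value function by a linear combination of basis functions, called a value function approximation (VFA). Its accuracy depends on the basis functions that the modeler supplies.

Pakiman et al. (2021, henceforth PNSL) sample these functions at random. Their main theorem, Theorem 1, bounds the error of the resulting feature-based approximate linear program (FALP). Their Theorem 2 is its counterpart for self-guided FALP, which adds basis functions in batches. Both results write the value function as an integral of basis functions against a weighting function, and both use only the $L^2$ norm of the weights. This is the source of the difficulty. A Monte Carlo average with square-integrable weights can have heavy tails, while the bounds depend on the failure probability $\delta$ only through $\sqrt{\ln(1/\delta)}$.

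Our starting observation is that FALP can give any basis function the coefficient zero. We may therefore compare its solution with the best *partial* Monte Carlo sum. Offering one more term never makes that sum worse, and improves it by at most the size of the term. Its error can thus be unusually large only if a sum of nonnegative improvements is unusually small. Second moments suffice to control such an event.

We do not prove the PNSL statements word for word, because they admit counterexamples. They measure the size of the basis function parameters under the sampling distribution alone, and they improve without limit as the lower bound on the sampling density grows. We prove bounds of the same form that use a weighted moment and need no density bound. We then recover the printed inequalities under an explicit condition, and determine the best rate that the printed hypotheses allow. All references to PNSL are to the October 2021 arXiv version. We have not compared it with the journal version.

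### 1.1. Novelty and Contributions

The closest earlier argument is that of Rahimi and Recht (2008, Theorem 3.2). It combines McDiarmid's inequality with a Rademacher comparison theorem and requires bounded weights. To reach square-integrable weights, PNSL add a local smoothing step and a bias estimate. For self-guided FALP, they also use a Hilbert space projection and a closure argument. Other treatments of unbounded weights use truncation and Bernstein-type inequalities for mean-square error (Lanthaler and Nelsen 2023), or duality and local Rademacher complexity (Chen et al. 2023).

Our proof of the two theorems has no smoothing radius, truncation level, bias term, or projection. It quotes no concentration or comparison theorem. It consists of three short lemmas, which use the inequalities of Jensen, Cauchy–Schwarz, and Markov, together with $e^{-y}\le 1-y+y^2/2$ for $y\ge0$.

Several ingredients are borrowed. Restoring feasibility by a constant shift is due to de Farias and Van Roy (2003). Our estimate of the mean error is the classical symmetrization and contraction argument (Ledoux and Talagrand 1991), in the one-sided form of Meir and Zhang (2003), with the two steps performed together. The tail calculation is that of Maurer (2003) for nonnegative variables, applied to a leave-one-out martingale of the kind used by Yurinskii (1974). That a heavy-tailed sample contains a well-behaved subset is known in robust statistics, where Diakonikolas et al. (2020) prove it by truncation, minimax duality, and Talagrand's inequality.

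What we add is the observation that minimizing over all subsets makes Maurer's calculation apply directly, with exactly the confidence term claimed by PNSL. To our knowledge, this observation and the counterexample are new.

### 1.2. Organization of Paper

We fix the setting in §2, treat FALP in §3, and treat self-guided FALP in §4. In §5, we determine what holds under the printed hypotheses alone. We conclude in §6. The electronic companion that follows the references contains every proof.

## 2. Exact Linear Programs

We recall the constraints of the exact linear program in §2.1 and the integral representation of the value function in §2.2.

### 2.1. Background

An MDP has states $s\in\mathcal S\subset\mathbb R^d$, actions $a\in\mathcal A_s$, costs $c(s,a)$, and a discount factor $\gamma\in[0,1)$. We write $s'$ for the next state and $C(\mathcal S)$ for the continuous functions on $\mathcal S$. From the PNSL setting, we need only the following.

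**Assumption 1.** *The set $\mathcal S$ is compact. The value function $V^*$ is continuous and satisfies*
$$V^*(s)=\min_{a\in\mathcal A_s}\big\{c(s,a)+\gamma\,\mathbb E[V^*(s')\mid s,a]\big\},\qquad s\in\mathcal S.$$

We call $V\in C(\mathcal S)$ *feasible* if
$$V(s)-\gamma\,\mathbb E[V(s')\mid s,a]\le c(s,a)\qquad\text{for all }s\in\mathcal S,\ a\in\mathcal A_s. \tag{1}$$
In particular, $V^*$ is feasible. Given a state-relevance distribution $\nu$, the exact linear program maximizes $\mathbb E_\nu[V]$ subject to (1). We measure errors by $\|f\|_{1,\nu}:=\mathbb E_\nu|f|$, by $\|f\|_\infty$, and by the span seminorm
$$\operatorname{sp}(f):=\max f-\min f\le 2\|f\|_\infty .$$

### 2.2. Feature-based Representation

A random basis function is $\varphi(s;\theta):=\varphi(\theta^\top(1,s))$, where $\theta$ is drawn from a distribution $\rho$ on $\Theta\subseteq\mathbb R^{d+1}$. When this distribution has a density, we also call the density $\rho$. For a measurable weighting function $w:\Theta\to\mathbb R$, put
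$$f_w(s):=\mathbb E_\rho[w(\theta)\varphi(s;\theta)],\qquad \sigma(w):=\sqrt{\mathbb E_\rho[w(\theta)^2]},\qquad \tau(w):=\sqrt{\mathbb E_\rho[w(\theta)^2\|\theta\|_2^2]}.$$

**Assumption 2.** *The map $\varphi:\mathbb R\to[-1,1]$ is $L$-Lipschitz, and $V^*=\beta_0^*+f_{w^*}$ for a constant $\beta_0^*$ and a function $w^*$ with $\sigma(w^*)<\infty$.*

Both assumptions are in force throughout. PNSL also assume that $\varphi(0)=0$, that $\rho$ has a finite second moment, and that the basis is universal, meaning that the functions $\beta_0+f_w$ with $\sigma(w)<\infty$ are dense in $C(\mathcal S)$. Our two theorems do not use these conditions.

In the notation of PNSL, $w^*=\mathbf B^*/\rho$ and $\sigma(w^*)=\|\mathbf B^*/\rho\|_{2,\rho}$. Their displayed definition of this norm lacks the square root. We restore it, as is necessary for the bounds to scale correctly with the costs. The counterexample in §5 applies under either reading. Finally, let
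$$D_s:=\max_{s\in\mathcal S}\|s\|_2,\qquad K:=(D_s+1)L,\qquad m:=\sqrt{\mathbb E_\rho\|\theta\|_2^2},\qquad \Omega:=5Km .$$

## 3. Feature-based Approximate Linear Program

We state the main theorem in §3.1 and derive the PNSL inequality from it in §3.2.

### 3.1. Model and Theory

Draw $\theta^1,\dots,\theta^N$ independently from $\rho$ and form the VFA
$$V(s;\beta):=\beta_0+\sum_{i=1}^N\beta_i\varphi(s;\theta^i).$$
The program $\mathrm{FALP}_N$ maximizes $\mathbb E_\nu[V(\beta)]$ over all $\beta\in\mathbb R^{N+1}$ for which $V(\beta)$ is feasible. As in PNSL, we suppose that an optimal solution $\beta^{\mathrm{FA}}_N$ exists. For $\delta\in(0,1]$, define
$$\mathcal E_N(w):=\frac{2}{(1-\gamma)\sqrt N}\Big(2K\tau(w)+\sigma(w)\sqrt{2\ln(1/\delta)}\Big).$$

**Theorem 1.**

*(i) Every feasible VFA, and in particular $V(\beta^{\mathrm{FA}}_N)$, is at most $V^*$ at all states.*

*(ii) With probability at least $1-\delta$, every optimal solution of $\mathrm{FALP}_N$ satisfies*
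$$\big\|V^*-V(\beta_N^{\mathrm{FA}})\big\|_{1,\nu}\le\mathcal E_N(w^*).$$

If $\Theta$ lies in the ball of radius $R$ about the origin, then $\tau(w^*)\le R\,\sigma(w^*)$, so only the $L^2$ norm of the weights matters. If instead $w^*$ is bounded, then $\tau(w^*)\le m\sup|w^*|$, and we obtain a bound of the Rahimi–Recht type.

### 3.2. Recovering the Printed Bound

Suppose that $m<\infty$ and that the density satisfies $\rho\ge\underline\rho>0$ on $\Theta$. Theorem 1(ii) of PNSL asserts that, with probability at least $1-\delta$,
$$\big\|V^*-V(\beta_N^{\mathrm{FA}})\big\|_{1,\nu}\le\mathcal P_N(w^*),\qquad 
\mathcal P_N(w):=\frac{2\sigma(w)}{(1-\gamma)\underline\rho\sqrt N}\Big(\Omega+\sqrt{2\ln(1/\delta)}\Big). \tag{2}$$

**Proposition 1.** *Let $\sigma(w)<\infty$. Then $\mathcal E_N(w)\le\mathcal P_N(w)$ for all $N$ and $\delta$, provided that*
$$\underline\rho\le1\qquad\text{and}\qquad\underline\rho\,\tau(w)\le\tfrac52\,m\,\sigma(w). \tag{3}$$
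*Condition (3) holds in each of the following cases:*

*(a) $\Theta$ is a product of intervals or Euclidean balls and has volume at least one;*

*(b) $\underline\rho\le1$ and $\sup_\Theta\|\theta\|_2\le\frac52m$;*

*(c) $\underline\rho\le1$ and $\sup|w|\le\sigma(w)/\underline\rho$.*

In cases (a) and (b), Theorem 1 therefore gives (2), constants included, for every square-integrable $w^*$. Case (a) allows any density bounded below, such as the truncated normal that PNSL suggest for Fourier bases. Case (b) covers sampling from the unit sphere. On any bounded $\Theta$, condition (3) holds for all $w$ once the lower bound $\underline\rho$ is taken small enough.

## 4. Self-guided Approximate Linear Programs

Let $\mathcal W_N$ be the linear span of the constant function and the first $N$ sampled basis functions. Suppose that a feasible VFA $V(\beta^{\mathrm{SG}}_N)\in\mathcal W_N$ has been computed. Self-guided FALP draws $H$ further basis functions and solves FALP over $\mathcal W_{N+H}$ with the guiding constraints $V\ge V(\beta_N^{\mathrm{SG}})$. The next theorem charges the new samples only for the part of $V^*$ that the old ones leave unexplained.

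**Theorem 2.** *Fix $\theta^1,\dots,\theta^N$ and any decomposition $V^*=U+f_u$ with $U\in\mathcal W_N$ and $\sigma(u)<\infty$. For each $H\ge1$, with probability at least $1-\delta$ over the new samples, there is a $V\in\mathcal W_{N+H}$ such that*

*(i) $V$ is feasible;*

*(ii) $V\ge V(\beta_N^{\mathrm{SG}})-\mathcal E_H(u)$ at all states;*

*(iii) $\|V^*-V\|_\infty\le\mathcal E_H(u)$.*

PNSL obtain $u$ from $w^*$ by an orthogonal projection and state these three conclusions with the tolerance
$$\frac{2\sigma(u)}{(1-\gamma)\underline\rho\sqrt H}\Big(\Omega+2\sqrt{2\ln(1/\delta)}\Big). \tag{4}$$
This quantity is at least $\mathcal P_H(u)$. Their Theorem 2 thus follows whenever $u$ satisfies (3), and in particular in cases (a) and (b). Orthogonality plays no role.

## 5. Extensions

We now drop condition (3). The next result shows that (2) can then fail, whatever the value of $\underline\rho$.

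**Proposition 2.** *Let $\gamma\in[0,1)$ and $\underline\rho>0$, and let $N\ge1$ be a perfect square. There is an instance satisfying all the hypotheses of PNSL, with $\inf_\Theta\rho=\underline\rho$, $\sigma(w^*)\le1$, and $\Omega\le90$, in which the following holds. With probability at least $13/16$, every feasible $V\in\mathcal W_N$ satisfies*
$$\|V^*-V\|_\infty\ge\|V^*-V\|_{1,\nu}\ge\tfrac18N^{-1/4}.$$

For $\delta=1/2$, the bound in (2) is at most $183/((1-\gamma)\underline\rho\sqrt N)$ on this instance. Hence (2) fails for large $N$. The guarantee with tolerance (4) fails as well: take one old sample and $N-1$ new ones, and note that projection does not increase $\sigma$. The dimension of the instance grows with $N$, which both statements permit.

The instance places its weight on parameters that are large but rarely sampled. The quantity $\tau(w^*)$ detects this, while the product $m\,\sigma(w^*)$ does not. The corresponding gap in PNSL is in the proof of their Proposition EC.1. There, the coefficients integrate the weighting function over a small ball, and the bias estimate treats the volume of that ball as one.

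The exponent in Proposition 2 is the right one.

**Proposition 3.** *If $m<\infty$, then with probability at least $1-\delta$, every optimal solution of $\mathrm{FALP}_N$ satisfies*
$$\big\|V^*-V(\beta_N^{\mathrm{FA}})\big\|_{1,\nu}\le\frac{2\sigma(w^*)}{1-\gamma}\left(\frac{1+\Omega}{N^{1/4}}+\sqrt{\frac{2\ln(1/\delta)}{N}}\right).$$

## 6. Conclusions

The error bounds for FALP and self-guided FALP follow from one elementary argument, in which the linear program's freedom to ignore basis functions supplies the concentration. The argument handles square-integrable weights directly and reproduces the PNSL constants under condition (3). If only $\sigma(w^*)$, $\Omega$, and $\underline\rho$ are controlled, the worst-case rate is $N^{-1/4}$. The deletion lemma below holds for any continuous seminorm, so it may also be useful for other methods that optimize over a random span.

---

# Electronic Companion

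The proof of Theorem 1 is contained in §EC.1, and that of Theorem 2 in §EC.2. Neither depends on §EC.3.

## EC.1. Proofs of Statements in §3

The first lemma converts an approximation in the span seminorm into a feasible one.

**Lemma EC.1.**

*(i) Every feasible $V\in C(\mathcal S)$ satisfies $V\le V^*$.*

*(ii) Given $W\in C(\mathcal S)$, let $\eta:=\operatorname{sp}(V^*-W)/(1-\gamma)$. Adding a suitable constant to $W$ gives a feasible $V$ with $0\le V^*-V\le\eta$.*

*Proof.* (i) Let $V-V^*$ attain its maximum $M$ at $s$, and let $a$ attain the minimum in Assumption 1 at $s$. Subtracting that equation from (1) gives
$$M\le\gamma\,\mathbb E[V(s')-V^*(s')\mid s,a]\le\gamma M,$$
so $M\le0$.

(ii) Choose the constant so that $g:=V^*-V$ has maximum $\eta$. Its minimum is then $\gamma\eta$, so $g(s)-\gamma\,\mathbb E[g(s')\mid s,a]\ge0$ for all $(s,a)$. Since $V^*$ satisfies (1), so does $V=V^*-g$. ∎

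The second lemma is the main step.

**Lemma EC.2 (deletion).** *Let $X_1,\dots,X_N$ be independent random elements of $C(\mathcal S)$ with $\mathbb E[\operatorname{sp}(X_i)^2]\le v<\infty$. For a fixed $F\in C(\mathcal S)$, put*
$$Z:=\min_{I\subseteq\{1,\dots,N\}}\operatorname{sp}\Big(F-\sum_{i\in I}X_i\Big).$$
*Then $Z\le\mathbb EZ+\sqrt{2Nv\ln(1/\delta)}$ with probability at least $1-\delta$.*

*Proof.* We may assume $v>0$ and $\delta<1$, as the other cases are trivial. Let $Z_i$ be the same minimum taken over the sets that omit $i$. Both $Z$ and $Z_i$ lie in $[0,\operatorname{sp}(F)]$. Deleting $i$ from an optimal set shows that
$$0\le Z_i-Z\le\operatorname{sp}(X_i).$$
Write $\mathbb E_i$ for expectation given $X_1,\dots,X_i$, and let $Y_i:=\mathbb E_i[Z_i-Z]$. Then $0\le Y_i\le\operatorname{sp}(X_i)$, so $\mathbb E_{i-1}[Y_i^2]\le v$. Because $Z_i$ does not involve $X_i$, independence gives $\mathbb E_iZ_i=\mathbb E_{i-1}Z_i$. Therefore
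$$\Delta_i:=\mathbb E_iZ-\mathbb E_{i-1}Z=\mathbb E_{i-1}Y_i-Y_i .$$
For $\lambda>0$, the inequalities $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and $1+x\le e^x$ yield
$$\mathbb E_{i-1}e^{\lambda\Delta_i}\le e^{\lambda\mathbb E_{i-1}Y_i}\Big(1-\lambda\,\mathbb E_{i-1}Y_i+\frac{\lambda^2v}{2}\Big)\le e^{\lambda^2v/2}.$$
Since $Z-\mathbb EZ=\sum_i\Delta_i$, successive conditioning gives $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{N\lambda^2v/2}$. For $t>0$, Markov's inequality with $\lambda=t/(Nv)$ now gives $\Pr(Z>\mathbb EZ+t)\le e^{-t^2/(2Nv)}$. ∎

The third lemma bounds the mean error of the full Monte Carlo sum.

**Lemma EC.3.** *Suppose that $\sigma(w)$ and $\tau(w)$ are finite, and let $X_i:=w(\theta^i)\varphi(\cdot\,;\theta^i)$. Then*
$$\mathbb E\operatorname{sp}\Big(\sum_{i=1}^N(X_i-f_w)\Big)\le4K\tau(w)\sqrt N .$$

*Proof.* The function $f_w=\mathbb EX_i$ is continuous by dominated convergence. Let $\ell_i(s):=L\,w(\theta^i)\,(\theta^i)^\top(1,s)$, so that $X_i(s)-X_i(t)\le|\ell_i(s)-\ell_i(t)|$. Let $\epsilon_1,\dots,\epsilon_N$ be uniform signs, independent of each other and of the samples. For any fixed $A\in C(\mathcal S)$,
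$$\begin{aligned}
2\,\mathbb E\max(A+X_i-f_w)
&\le\mathbb E\max(A+2X_i)+\max(A-2f_w)\\
&\le\mathbb E\big[\max(A+2X_i)+\max(A-2X_i)\big]\\
&\le\mathbb E\max_{s,t}\big\{A(s)+A(t)+2|\ell_i(s)-\ell_i(t)|\big\}\\
&=\mathbb E\big[\max(A+2\ell_i)+\max(A-2\ell_i)\big]\\
&=2\,\mathbb E\max(A+2\epsilon_i\ell_i).
\end{aligned}$$
The second line is Jensen's inequality. In the fourth, symmetry in $s$ and $t$ lets us drop the absolute value.

Apply this for $i=1,\dots,N$ in turn, conditionally on $A=\sum_{j<i}2\epsilon_j\ell_j+\sum_{j>i}(X_j-f_w)$, which is independent of $(\theta^i,\epsilon_i)$. We obtain
$$\mathbb E\max\sum_i(X_i-f_w)\le2\,\mathbb E\max\sum_i\epsilon_i\ell_i\le2K\,\mathbb E\Big\|\sum_i\epsilon_iw(\theta^i)\theta^i\Big\|_2\le2K\tau(w)\sqrt N .$$
The last two steps are Cauchy–Schwarz, using $\|(1,s)\|_2\le D_s+1$ and the fact that the squared norm has mean $N\tau(w)^2$. Adding the same bound for $-w$ proves the lemma. ∎

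**Proof of Theorem 1.** Part (i) is Lemma EC.1(i).

For part (ii), let $w$ have finite $\sigma(w)$ and $\tau(w)$. Apply Lemma EC.2 to the $X_i$ of Lemma EC.3, with $F=Nf_w$ and $v=4\sigma(w)^2$. The full index set is one candidate in the minimum, so $\mathbb EZ\le4K\tau(w)\sqrt N$. Dividing by $N$, we find that with probability at least $1-\delta$ some set $I$ satisfies
$$\operatorname{sp}\Big(f_w-\frac1N\sum_{i\in I}w(\theta^i)\varphi(\cdot\,;\theta^i)\Big)\le(1-\gamma)\,\mathcal E_N(w). \tag{EC.1}$$
This is trivially true when $\tau(w)=\infty$ as well.

Take $w=w^*$, so that $f_w$ differs from $V^*$ by a constant. Lemma EC.1(ii) then gives a feasible VFA $V$ with $0\le V^*-V\le\mathcal E_N(w^*)$. By part (i) and optimality,
$$\big\|V^*-V(\beta_N^{\mathrm{FA}})\big\|_{1,\nu}=\mathbb E_\nu\big[V^*-V(\beta_N^{\mathrm{FA}})\big]\le\mathbb E_\nu[V^*-V]\le\mathcal E_N(w^*).\qquad∎$$

**Proof of Proposition 1.** Under (3), we have $2K\tau(w)\le\Omega\,\sigma(w)/\underline\rho$ and $\sigma(w)\le\sigma(w)/\underline\rho$. This proves the first claim.

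Let $R:=\sup_\Theta\|\theta\|_2$. Case (b) follows from $\tau(w)\le R\,\sigma(w)$, and case (c) from $\tau(w)\le m\sup|w|$.

In case (a), $\underline\rho\le\underline\rho\operatorname{vol}(\Theta)\le1$. On a $k$-dimensional ball with center $z$ and radius $r$, the average of the squared norm is
$$\|z\|_2^2+\frac{k}{k+2}r^2\ \ge\ \|z\|_2^2+\frac{r^2}3\ \ge\ \frac{(\|z\|_2+r)^2}{4}.$$
Summing over the factors of $\Theta$ shows that the average of $\|\theta\|_2^2$ over $\Theta$ is at least $R^2/4$. Hence
$$m^2\ge\underline\rho\operatorname{vol}(\Theta)R^2/4\ge\underline\rho^{\,2}R^2/4,$$
and so $\underline\rho\,\tau(w)\le\underline\rho R\,\sigma(w)\le2m\,\sigma(w)$. ∎

## EC.2. Proofs of Statements in §4

**Proof of Theorem 2.** Apply (EC.1) to $u$ and the $H$ new samples, and add $U$ to the resulting partial sum. With probability at least $1-\delta$, this gives $W\in\mathcal W_{N+H}$ with $\operatorname{sp}(V^*-W)\le(1-\gamma)\mathcal E_H(u)$. Lemma EC.1(ii) yields (i) and (iii). Part (ii) follows from (iii), because $V(\beta_N^{\mathrm{SG}})\le V^*$ by Lemma EC.1(i). ∎

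## EC.3. Proofs of Statements in §5

**Proof of Proposition 2.**

*Step (i): the instance.* Let $d:=4\sqrt N$, $\mathcal S:=[0,1]^d$, and $\varphi(x):=\min\{1,\max\{0,3x-1\}\}$. Then $D_s=\sqrt d$, $L=3$, and $\varphi(0)=0$.

Let $\Theta$ be the ball of radius $2$ about the origin of $\mathbb R^{d+1}$, with coordinates $\theta_0,\dots,\theta_d$ and uniform density $q$. Let $q_0$ be the uniform density on the ball of radius $r:=1/(6\sqrt d)$ about the origin. For $j=1,\dots,d$, let $q_j$ be its translate by the unit vector of coordinate $\theta_j$. Define
$$\rho:=\Big(1-\frac{d+1}{d^2}\Big)q_0+\frac1{d^2}\Big(q+\sum_{j=1}^dq_j\Big),\qquad w^*:=\frac{1}{d^{3/2}\rho}\sum_{j=1}^dq_j,\qquad V^*:=f_{w^*}.$$

The MDP has a single action, its next state is uniform on $\mathcal S$, and its cost is $c(s):=V^*(s)-\gamma\int_{\mathcal S}V^*$. Its value function is therefore $V^*$. Let $\nu$ put mass $1/2$ at $\mathbf 1=(1,\dots,1)$ and spread the remaining mass uniformly over $\mathcal S$.

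*Step (ii): the hypotheses.* The density $\rho\ge q/d^2$ is bounded away from zero on $\Theta$. Since $0\le w^*\le\sqrt d$ and $\mathbb E_\rho[w^*]=1/\sqrt d$, we have $\sigma(w^*)\le1$. Since $d\ge4$,
$$m^2\le r^2+\frac{4(d+1)}{d^2}\le\frac9d,\qquad\text{so}\qquad\Omega\le5\cdot2\sqrt d\cdot3\cdot\frac3{\sqrt d}=90 .$$

The feasible VFAs form a nonempty closed subset of the finite-dimensional space $\mathcal W_N$. On this space, $\|\cdot\|_{1,\nu}$ is a norm because $\nu$ has full support. A feasible VFA nearest to $V^*$ thus exists, and it solves $\mathrm{FALP}_N$ by Theorem 1(i).

For universality, fix $(b,z)\in\mathbb R\times\mathbb R^d$. For small $h>0$, the point $\theta=(1/3+hb,\,hz)$ is interior to $\Theta$, and $\varphi(s;\theta)=3h\max\{0,b+z^\top s\}$ on $\mathcal S$. Averaging over small balls about $\theta$ approximates this function uniformly by functions $f_w$ with bounded $w$. The functions $\max\{0,b+z^\top s\}$ span a dense subspace of $C(\mathcal S)$ (Leshno et al. 1993), so the basis is universal.

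*Step (iii): the lower bound.* Note that $r\|(1,s)\|_2\le1/3$ on $\mathcal S$. At a vertex $s\in\{0,1\}^d$, we therefore have $\varphi(s;\theta)=0$ on the support of $q_0$, and $\varphi(s;\theta)=s_j$ on the support of $q_j$ for $j\ge1$. In particular, $V^*(s)=d^{-3/2}\sum_js_j$ at every vertex.

Generate each sample by first choosing a component of the mixture $\rho$. The expected number of samples from $q$ is $N/d^2=1/16$. The expected number from $q_1,\dots,q_d$ together is $N/d=d/16$. By Markov's inequality, with probability at least $1-1/16-1/8=13/16$, no sample comes from $q$ and fewer than $d/2$ come from $q_1,\dots,q_d$.

On this event, let $t$ be the vertex with $t_j=1$ exactly when component $q_j$ was used. Every sampled basis function takes the same value at $t$ as at $\mathbf 1$. Thus every feasible $V\in\mathcal W_N$ satisfies
$$V(\mathbf 1)=V(t)\le V^*(t)\le V^*(\mathbf 1)-\frac1{2\sqrt d}.$$
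It follows that $\|V^*-V\|_{1,\nu}\ge1/(4\sqrt d)=N^{-1/4}/8$.

*Step (iv): the prescribed density bound.* For $\kappa>0$, replace the random parameter $\theta$ by $\kappa\theta$, the map $\varphi$ by $\varphi(\cdot/\kappa)$, and $w^*$ by $w^*(\cdot/\kappa)$. This preserves the law of the basis functions, as well as $V^*$, $\sigma(w^*)$, and $\Omega$. It multiplies $\inf\rho$ by $\kappa^{-(d+1)}$, so a suitable $\kappa$ makes this infimum equal to $\underline\rho$. ∎

**Proof of Proposition 3.** Let $R:=mN^{1/4}$, and let $u$ equal $w^*$ where $\|\theta\|_2\le R$ and zero elsewhere. Then $\sigma(u)\le\sigma(w^*)$ and $\tau(u)\le R\,\sigma(w^*)$. By the Cauchy–Schwarz and Markov inequalities,
$$\operatorname{sp}(V^*-f_u)\le2\sigma(w^*)\sqrt{\Pr(\|\theta\|_2>R)}\le2\sigma(w^*)N^{-1/4}.$$
Apply (EC.1) to $u$ and use the triangle inequality. With probability at least $1-\delta$, some $W\in\mathcal W_N$ satisfies
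$$\operatorname{sp}(V^*-W)\le2\sigma(w^*)\left(\frac{1+2Km}{N^{1/4}}+\sqrt{\frac{2\ln(1/\delta)}N}\right).$$
Since $2Km\le\Omega$, Lemma EC.1 and the optimality of $\beta_N^{\mathrm{FA}}$ give the claim, as in the proof of Theorem 1. ∎
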